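# Optimal Swap Regret in Games Under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who minimize swap regret in a repeated game approach its correlated equilibria. If their feedback arrives $D$ rounds late, they can interleave $D+1$ copies of a non-delayed dynamic, which multiplies its regret by $D+1$. The known lower bound is only $\Omega(D)$, so a better dynamic might pay for the delay additively. We show that the answer depends on the number of players. For $n$ players, $m$ actions and $T$ rounds, every learning dynamic suffers swap regret $\widetilde\Omega(\min\{T,\sqrt{(D+1)mT},(D+1)m\sqrt n\})$ in some game, provided that $n\ge\mathrm{polylog}(nm)\cdot\log(D+2)$. The bound holds even if the players randomize and pool their exact feedback. It matches interleaving in all four parameters up to logarithmic factors. For few players, in contrast, we give an uncoupled dynamic with swap regret $2nD+2n^3m^{2n}$. We also show that a term almost exponential in $n$ is unavoidable whenever the coefficient of $D$ is much smaller than $m$.

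## 1 INTRODUCTION

No-regret learning lets players reach an equilibrium of a game that none of them knows in advance. In general-sum games, the route to correlated equilibrium is *swap regret*, which compares a player's payoff with that of the best rule for replacing each action by another. Against an adversary, the optimal swap regret with $m$ actions is $\widetilde\Theta(\sqrt{mT})$ for large horizons $T$ (Blum and Mansour, 2007; Ito, 2020).

Much better guarantees hold when all $n$ players follow a prescribed dynamic. Anagnostides et al. (2022) obtained swap regret $O(nm^{5/2}\log T)$, and Mai (2026) obtained $\widetilde O(m\sqrt n)$ uniformly in $T$.

Fujimoto et al. (2025) studied fast rates when feedback is delayed by $D$ rounds. Zhuang et al. (2026) then showed that interleaving $D+1$ copies of a non-delayed dynamic gives swap regret $O(nm^{5/2}(D+1)\log T)$. They also proved a lower bound of $\Omega(D)$, so the dependence on $D$ alone is optimal.

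Their lower bound, however, charges only the rounds before the first observation, while their upper bound pays the whole non-delayed regret $D+1$ times. This looks wasteful. In self-play the copies make identical moves, so $D$ out of every $D+1$ rounds reveal nothing new, and cooperating players could use those rounds to explore. We therefore ask: *is the delay added to the cost of learning a game, or does it multiply that cost?*

Table 1: Swap regret in self-play for large $T$.

| References | Bound | Scope |
|---|---|---|
| Zhuang et al. (2026) | $O(nm^{5/2}(D+1)\log T)$ | uncoupled |
| Interleaving Mai (2026) | $\widetilde O((D+1)m\sqrt n)$ | uncoupled |
| **This work (Theorem 2)** | at most $2nD+2n^3m^{2n}$ | uncoupled |
| Zhuang et al. (2026) | $\Omega(D)$ | all dynamics |
| Tsuchiya (2026) | $\Omega(\log m)$ | deterministic dynamics |
| **This work (Theorem 3)** | $\widetilde\Omega((D+1)m\sqrt n)$ | all dynamics, $n\ge\mathrm{polylog}(nm)\log(D+2)$ |

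### Contributions of This Paper

We first confirm that the idle rounds can help. For a fixed number of players, there is a dynamic in which the coefficient of $D$ does not depend on $m$.

Our main result is that this saving disappears once the number of players is polylogarithmic in $m$ and $D$. Every dynamic then suffers swap regret $\widetilde\Omega((D+1)m\sqrt n)$, and interleaving is optimal at every horizon. The delay may be almost exponential in $n$. We know of no published self-play lower bound of this order, even for $D=0$.

The proof has two ingredients. The first is a hidden swap function that performs a binary search. It makes one fixed game contain $\widetilde\Omega(m)$ learning problems that must be solved in sequence. The second is a small Gaussian perturbation of the game that stops the players from reading ahead through exact expected utilities. Appendix A discusses the earlier ideas on which we build.

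## 2 PRELIMINARIES

This section fixes the model and the class of dynamics covered by our lower bound.

**Notation** Let $[n]=\{1,\dots,n\}$, and let $\Delta_m$ be the probability simplex on $[m]$. We assume $n,m\ge2$ and $D\ge0$, and write
$$B=D+1,\qquad M=nmB,\qquad \lambda=\log_2(nm),\qquad \Lambda=\log_2M .$$
The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\Lambda$ and never depend on $T$. For a distribution $\mu$, we write $\mu(f)$ for the expectation of $f$.

### 2.1 General-Sum Games under Delayed Feedback

Player $i\in[n]$ has an unknown utility function $u_i\colon[m]^n\to[-1,1]$. In round $t$, each player $i$ chooses $x_i^t\in\Delta_m$. We identify $x^t$ with the product distribution, and define the utility vector $u_i^t$ by $u_i^t(\alpha)=\mathbb E_{a\sim x^t}[u_i(\alpha,a_{-i})]$. Player $i$ receives $u_i^t$ at the end of round $t+D$.

A dynamic may know $n,m,D$ and $T$. It is *uncoupled* if each player uses only its own observations. It is *pooled* if $x^t$ is a measurable function of a shared random seed and of all the vectors $u_j^s$ with $j\in[n]$ and $s\le t-B$. Every uncoupled dynamic is pooled.

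We divide time into consecutive *blocks* of $B$ rounds. The strategies in a block depend only on the feedback generated in earlier blocks.

### 2.2 Swap Regret and Correlated Equilibrium

The swap regret of player $i$ is
$$\mathsf{SwapReg}_i^T=\max_{\phi\colon[m]\to[m]}\sum_{t=1}^T\mathbb E_{a\sim x^t}\big[u_i(\phi(a_i),a_{-i})-u_i(a)\big].$$
A distribution over pure profiles is an *$\varepsilon$-correlated equilibrium* if no player gains more than $\varepsilon$ in expectation from any swap function $\phi$.

## 3 REGRET UPPER BOUNDS

We first record what interleaving gives with the best non-delayed dynamics. We then give a dynamic whose cost of delay is additive.

### 3.1 Interleaved Copies

We use two results for $D=0$. The algorithm of Blum and Mansour (2007) has swap regret $O(\sqrt{mT\log m})$. The uncoupled dynamic of Mai (2026) gives every player swap regret $O(m\sqrt n\,\mathrm{polylog}(nm))$ at every horizon. Our lower bounds use neither result.

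**Proposition 1.** *Some uncoupled dynamic guarantees, for every player $i$,*
$$\mathsf{SwapReg}_i^T=\widetilde O\big(\min\{T,\sqrt{BmT},Bm\sqrt n\}\big).$$

*Proof.* As in Zhuang et al. (2026, Proposition 9), run a separate copy on each residue class of rounds modulo $B$. Each copy receives its feedback before it moves again, and swap regret is subadditive over the classes. The class sizes $T_1,\dots,T_B$ satisfy $\sum_l\sqrt{T_l}\le\sqrt{BT}$. Choose the better of the two base dynamics, and note that swap regret never exceeds $2T$. □

### 3.2 An Additive Bound

Algorithm 1 uses mixed strategies as messages. Its purpose is to delimit what lower bounds can say. We say that $j$ *influences* $i\ne j$ if $u_i$ depends on the action of $j$.

> **Algorithm 1** Learning dynamic with an additive cost of delay
>
> 1. The players go through all pure profiles in a fixed order and wait $D$ rounds. Each player keeps a table with one cell per pair $(l,a)\in[n]\times[m]^n$. The cell holds $(u_l(a)+2)/3$ if the player knows $u_l(a)$, and $0$ otherwise.
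> 2. The following phase is repeated $n-1$ times. One round is spent on each triple of a sender $j$, a cell, and a pure profile $a$. If the sender's cell holds $z$, the sender plays action $1$ with probability $z$ and $a_j$ otherwise, while the others play $a_{-j}$. The players then wait $D$ rounds and enter the nonzero values that they can decode.
> 3. From then on, each strongly connected component of the influence graph plays the lexicographically first Nash equilibrium of its own game, given the strategies of the components upstream of it.

**Theorem 2.** *Algorithm 1 is uncoupled and guarantees $\mathsf{SwapReg}_i^T\le 2nD+2n^3m^{2n}$ for all $i$ and $T$.*

*Proof.* After Step 1, player $i$ knows $u_i$. If $j$ influences $i$, there is a profile $a$ such that $u_i(a')\ne u_i(a)$, where $a'$ is $a$ with $a_j$ replaced by $1$. In the corresponding round, player $i$ observes $zu_i(a')+(1-z)u_i(a)$ and recovers $z$.

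After Step 2, each player therefore knows the utility of everyone with a directed path to it. This suffices to compute its strategy in Step 3. The resulting profile is a Nash equilibrium, at which no swap function gains. Steps 1 and 2 last at most $n(D+n^2m^{2n})$ rounds, and each round contributes at most $2$. □

## 4 REGRET LOWER BOUNDS

For two players, Theorem 2 gives $4D+16m^4$. Our main theorem shows that moderately many players cannot achieve such a saving.

**Theorem 3.** *There are absolute constants $c_0>0$ and $C\ge1$ with the following property. If $n\ge C\lambda^6\Lambda$, then for every $T$ and every pooled dynamic there is a game in which*
$$\mathbb E\Big[\frac1n\sum_{i=1}^n\mathsf{SwapReg}_i^T\Big]\ \ge\ \frac{c_0}{\lambda^7}\min\Big\{T,\ \sqrt{BmT},\ Bm\sqrt{n/\Lambda}\Big\}.$$
*The expectation is over the seed of the dynamic.*

Together with Proposition 1, this determines the minimax swap regret in this range as $\widetilde\Theta(\min\{T,\sqrt{BmT},Bm\sqrt n\})$, for both uncoupled and pooled dynamics.

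### 4.1 Outline and Parameters

The game is built from $K=\widetilde\Theta(mn)$ independent random keys, and each player has a hidden swap function. The average gain from these functions is nonnegative at every profile, so regret can never be earned back. The gain is $\widetilde\Omega(1/\sqrt n)$ unless the profile is correlated with the last key. Finally, a block of $B$ rounds uncovers essentially one key, so this gain persists for $KB$ rounds.

Let $r=\lceil8\lambda\rceil$. If $m\ge8r$, let $L\ge1$ be the largest integer with $4\cdot2^LLr\le m/2$ when such an integer exists, and put $S=2^L$. In all other cases, which we call *degenerate*, we have $m<16r$, and we put $L=S=1$. Since $r\le9\lambda$ and $L\le\lambda$, we always have
$$S\ge m/(288\lambda^2).\tag{1}$$
For a power of two $N$, define
$$K=SN,\qquad P=6rL,\qquad \gamma=\frac1{8P\sqrt N},\qquad \theta=\frac{\gamma}{5L}.$$
We will choose $N$ so that
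$$n\theta^2\ge100\Lambda .\tag{2}$$
This implies $N\le n$ and $K\le nm$. It also gives $16P\sqrt N\le864\lambda^22^{\lambda/2}\le2^r$, and hence
$$\zeta:=P2^{1-r}\le1/(8\sqrt N).\tag{3}$$

The elements of $[K]$ are called *levels*. For $s\in\{0,\dots,S-1\}$, *stage* $s$ consists of the levels $sN<k\le(s+1)N$.

### 4.2 A Hidden Swap Function

We describe the construction for one player, treating the degenerate case at the end of the subsection.

**Randomness** Draw independent uniform signs $\xi_1,\dots,\xi_K$ and independent uniform *passwords* $\kappa_1,\dots,\kappa_S\in\{\pm1\}^r$. Let $\sigma_s$ be the sign of the sum of $\xi_k$ over stage $s$, with ties resolved to $+1$.

**Actions** Identify each stage with its $L$-bit expansion, most significant bit first. The action set $A$ consists of the tuples
$$\alpha=(y,d,j,b,v)\in\{0,1\}^L\times\{0,\dots,L\}\times[r]\times\{\pm1\}\times\{\pm1\}.$$
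Thus $|A|=4S(L+1)r\le8SLr\le m$. The *gate* of $\alpha$ is the number $c(y,d)\in[S]$ defined as follows. We set $c(y,0)=S$, and for $d\ge1$ the $L$-bit expansion of $c(y,d)$ is $y_1\cdots y_{d-1}10\cdots0$. The gate determines $d$ and the prefix $y_1\cdots y_{d-1}$.

**Swap function** Write $c=c(y,d)$, and call $\alpha$ *correct* if $b=\kappa_c(j)$. The function $\phi\colon A\to A$ acts in one of three ways.

- *Stay.* If $\alpha$ is correct, $j=r$ and $d=0$, then $\phi(\alpha)=\alpha$.
- *Climb.* If $\alpha$ is correct and $j<r$, then $\phi(\alpha)=(y,d,j+1,\kappa_c(j+1),\sigma_y)$.
- *Exit.* Otherwise the gate gives the *answer* $1$ if $\alpha$ is correct, and $0$ if not. Let $y'$ be $y$ with $y_d$ replaced by the answer, with $y'=y$ if $d=0$. Let $d'=(d+1)\bmod(L+1)$. Then $\phi(\alpha)=(y',d',1,\kappa_{c(y',d')}(1),\sigma_y)$.

Informally, $y$ is a guess for the current stage, and $\phi$ keeps rechecking it by binary search. A player who does not know a password is correct only half of the time at each of the $r$ rungs, so that gate effectively answers $0$.

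Every image of $\phi$ is correct. Hence every orbit reaches a fixed point within $r(L+2)\le2P$ steps.

**Payoff vectors** Fix a stage $s$ and put $s_0=0$. Call $\alpha$ *stray* if $y_1\cdots y_{d-1}\ne s_1\cdots s_{d-1}$, which requires $d\ge2$. Otherwise call it *open* if $s_d=1$ and *closed* if $s_d=0$. Define
$$\pi_s(\alpha)=\begin{cases}0&y=s,\\ L+1-d&y\ne s,\ \alpha\text{ not stray},\\ 2L+2-d&\alpha\text{ stray},\end{cases}\qquad
W_s(\alpha)=\begin{cases}P2^{j-r}&\alpha\text{ closed},\\ P&\alpha\text{ open and not correct},\\0&\text{otherwise},\end{cases}$$
and $V_s(\alpha)=2\big(r\pi_s(\alpha)-j+1\big)\mathbf 1[y\ne s]$. Then $0\le V_s\le4rL$. For a level $k$ in stage $s$, let
$$U_k(\alpha)=\frac{\xi_kv-V_s(\alpha)-W_s(\alpha)}{2P}.$$
Let $U_{K+1}(\alpha)$ be $-1/(2P)$ times the number of steps from $\alpha$ to a fixed point of $\phi$. All these vectors have entries in $[-1,1]$.

Finally, define the statistics
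$$f_k(\alpha)=\xi_kv,\qquad g_c(\alpha)=2^{j-r}\,b\,\kappa_c(j)\,\mathbf 1[c(y,d)=c],$$
and let $\mathcal C(s)=\{c(s,d):0\le d\le L,\ s_d=0\}$ be the set of closed gates. For each fixed $\alpha$, both statistics lie in $[-1,1]$ and have mean zero.

**Lemma 4.** *For every level $k$ in stage $s$ and every $\alpha\in A$,*
$$2P\big(U_k(\phi(\alpha))-U_k(\alpha)\big)\ \ge\ \xi_k\sigma_s-f_k(\alpha)-P\sum_{c\in\mathcal C(s)}g_c(\alpha)-\zeta .$$

*Proof.* Write $g=\sum_{c\in\mathcal C(s)}g_c(\alpha)$. If $\alpha$ is closed, then $g=2^{j-r}$ when $\alpha$ is correct and $g=-2^{j-r}$ when it is not. If $\alpha$ is not closed, then $g=0$.

If $\alpha$ stays, then $g=1$. The left side is $0$ and the right side is at most $2-P<0$.

Otherwise the new sign is $\sigma_y$, and $\xi_k\sigma_y\ge\xi_k\sigma_s-2\cdot\mathbf 1[y\ne s]$. With $\alpha'=\phi(\alpha)$, it therefore suffices to prove
$$V_s(\alpha)-V_s(\alpha')+W_s(\alpha)-W_s(\alpha')\ \ge\ 2\cdot\mathbf 1[y\ne s]-Pg-\zeta.\tag{4}$$
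After an exit, $\alpha'$ is correct and lies on the first rung, so $W_s(\alpha')\le\zeta$. There are three cases.

*Climb.* The function $V_s$ decreases by exactly $2\cdot\mathbf 1[y\ne s]$. If $\alpha$ is closed, $W_s$ increases by $P2^{j-r}=Pg$. Otherwise $W_s(\alpha)=W_s(\alpha')=g=0$.

*Exit from a stray action, or exit with answer $s_d$.* In this case $W_s(\alpha)=-Pg$. If $y=s$, then $y'=s$ and $V_s$ remains $0$. If $y\ne s$, then $\pi_s(\alpha')\le\pi_s(\alpha)-1$, for the following reasons.

- If $d<L$, then $\alpha'$ is stray exactly when $\alpha$ is, and $d$ increases by one.
- If $d=L$ and $\alpha$ is stray, then $\pi_s$ falls from $L+2$ to at most $L+1$.
- If $d=L$ and $\alpha$ is not stray, then $y'=s$.

Hence $V_s(\alpha')\le2r(\pi_s(\alpha)-1)\le V_s(\alpha)-2$.

*Any other exit.* Either $\alpha$ is open and not correct, or it is closed and correct with $j=r$. In both cases $W_s(\alpha)=P$ and $g\ge0$. The left side of (4) is then at least $P-4rL-\zeta\ge2-\zeta$. □

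In the degenerate case, an action is just a sign $v$. We put $\phi(v)=\sigma_0$, set $V_s$, $W_s$ and $g_c$ to zero, and define $U_k$ and $f_k$ as above. Lemma 4 is then immediate.

### 4.3 The Game

Give each player $i$ an independent copy of the construction, marked by a superscript $i$. The *key* $\omega_k$ consists of $(\xi_k^i)_{i\in[n]}$, together with $(\kappa^i_{k/N})_{i\in[n]}$ if $N$ divides $k$. The keys are independent. Every open gate $c$ of stage $s$ satisfies $c\le s$, so $U_k^i$ is determined by $\omega_{\le k}$, the keys with index at most $k$.

**Tests** For $a\in A^n$, let $z_k(a)=\frac1n\sum_if_k^i(a_i)$ if $N$ does not divide $k$. If $N$ divides $k$, let $z_k(a)$ be the larger of this average and $\frac1n\sum_ig^i_{k/N}(a_i)$. Define
$$\chi_k(a)=\min\{1,\max\{0,\ z_k(a)/\theta-1\}\}.$$
Define $\chi_k^{-i}$ in the same way with the $i$-th summands deleted. It does not depend on $a_i$, and $|\chi_k-\chi_k^{-i}|\le1/(n\theta)$. Both tests are determined by $\omega_k$. By Hoeffding's inequality and (2), every fixed $a$ satisfies
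$$\Pr[\chi_k(a)\ne0],\ \ \Pr[\chi_k^{-i}(a)\ne0]\ \le\ 2e^{-n\theta^2/2}\ \le\ M^{-49}.\tag{5}$$

**Selecting a level** Given $\chi\in[0,1]^K$, consider a random search in which test $l$ passes with probability $\chi_l$, independently of the other tests. Test $K$ is applied first, and if it passes the output is $K+1$. Otherwise the search starts from the interval $(0,K]$. It tests the midpoint, keeps the upper half after a pass and the lower half after a failure, and outputs $k$ when $(k-1,k]$ remains.

Let $R_k$ and $F_k$ be the sets of tests passed and failed on the way to output $k$. That output has probability
$$w_k(\chi)=\prod_{l\in R_k}\chi_l\prod_{l\in F_k}(1-\chi_l).$$
We have $k-1\in R_k$ for $k\ge2$. For a level $k$ in stage $s$, the set $F_k$ contains $k$ and contains $cN$ for every $c\in\mathcal C(s)$. Coupling two searches gives
$$\sum_k|w_k(\chi)-w_k(\chi')|\le2(\log_2K+1)\|\chi-\chi'\|_\infty.\tag{6}$$

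The unperturbed game is
$$\bar u_i(a)=\sum_{k=1}^{K+1}w_k\big(\chi^{-i}(a)\big)\,U_k^i(a_i).$$
For a game $u$ on $A^n$, define the average gain
$$\Gamma_u(a)=\frac1n\sum_{i=1}^n\big[u_i(\phi^i(a_i),a_{-i})-u_i(a)\big].$$

**Lemma 5.** *With probability at least $15/16$ over the keys, every perturbation $Z$ with $\|Z\|_\infty\le1/M$ and every $a\in A^n$ satisfy*
$$\Gamma_{\bar u+Z}(a)\ge\frac\gamma2\big(1-\chi_K(a)\big).$$

*Proof.* For a level $k$ in stage $s$, symmetry and Khintchine's inequality give
$$\mathbb E[\xi^i_k\sigma^i_s]=\tfrac1N\,\mathbb E|\xi_1+\dots+\xi_N|\ge1/\sqrt{2N}\ge1/(2\sqrt N)+\theta .$$
By Hoeffding's inequality, with probability at least $1-KM^{-49}\ge15/16$ we have $\frac1n\sum_i\xi_k^i\sigma_s^i\ge1/(2\sqrt N)$ at all levels. Assume this event.

Fix $a$, and let $q$ be the fraction of players with $\phi^i(a_i)\ne a_i$. Put $G_k=\frac1n\sum_i[U_k^i(\phi^i(a_i))-U_k^i(a_i)]$.

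Suppose that $k\le K$ and $w_k(\chi(a))>0$. Then $z_l(a)<2\theta$ for all $l\in F_k$. Averaging Lemma 4 over the players gives
$$2PG_k\ge\frac1{2\sqrt N}-2\theta\big(1+P(L+1)\big)-\zeta\ge\frac1{4\sqrt N},$$
where we used (3) and $2\theta(1+P(L+1))\le5\theta PL=1/(8\sqrt N)$. Thus $G_k\ge\gamma$. Moreover $G_{K+1}=q/(2P)\ge\gamma q$. Since $w_{K+1}(\chi)=\chi_K$,
$$\sum_kw_k(\chi(a))G_k\ \ge\ \gamma\big(1-\chi_K(a)+q\chi_K(a)\big)\ \ge\ \gamma\max\{q,\,1-\chi_K(a)\}.$$

We now replace $\chi$ by $\chi^{-i}$ in the term of player $i$, and add $Z$. A player at a fixed point has zero gain both before and after this change. By (6), the gain of any other player changes by at most
$$\frac{4(\log_2K+1)}{n\theta}+\frac2M\ \le\ \theta+\theta\ \le\ \frac\gamma2,$$
where the first inequality follows from (2). The average gain therefore decreases by at most $\gamma q/2$. □

### 4.4 Hiding the Keys from Exact Feedback

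The game $\bar u$ is not yet hard. A fully mixed profile passes the tests with tiny but positive probability, and exact feedback can expose these contributions. The next lemma masks them. We extend any dynamic to feedback outside $[-1,1]$ by clipping.

**Lemma 6.** *There is a random perturbation $Z$, jointly distributed with the keys, that has the following properties.*

1. $\Pr[\|Z\|_\infty>1/M]\le1/16$.
2. *Run any pooled dynamic on $\bar u+Z$. Let $\mu$ be a distribution on $A^n$ computed from the seed and the feedback of the first $K-1$ blocks. Then $\mathbb E[\mu(\chi_K)]\le1/7$.*

The proof is in Appendix B. Each term that could leak is hidden under Gaussian noise whose covariance is a large multiple of the term's own second moment. By (5), this noise is still tiny in every entry.

### 4.5 Proof of Theorem 3

We may work with the action set $A$. Indeed, duplicating actions until there are $m$ gives no new information and can only increase swap regret.

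Let $u=(\bar u+Z)/2$. Let $\mathcal E$ be the event that Lemma 5 applies and $\|Z\|_\infty\le1/M$, so that $\Pr[\mathcal E]\ge7/8$. On $\mathcal E$, the utilities lie in $[-1,1]$ and
$$\frac1n\sum_i\mathsf{SwapReg}_i^T\ \ge\ \sum_{t=1}^Tx^t(\Gamma_u)\ \ge\ \frac\gamma4\sum_{t=1}^T\big(1-x^t(\chi_K)\big).$$
All summands on the right are nonnegative. For $t\le KB$, Lemma 6 applies to $\mu=x^t$ and gives $\mathbb E[\mathbf 1_{\mathcal E}(1-x^t(\chi_K))]\ge\frac78-\frac17\ge\frac12$. Hence some game in $\mathcal E$ has expected average swap regret at least
$$\frac\gamma8\min\{T,KB\}=\frac{\min\{T,SNB\}}{64P\sqrt N}.\tag{7}$$

It remains to choose $N$. Since $P\le54\lambda^2$, we have $\theta\ge1/(2160\lambda^3\sqrt N)$. With $C=100\cdot2160^2$, condition (2) therefore holds for all $N\le N_0:=n/(C\lambda^6\Lambda)$, and $N_0\ge1$ by assumption.

If $T\le SB$, take $N=1$. Otherwise take the largest power of two with $N\le\min\{N_0,T/(SB)\}$. In both cases, (7) is at least
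$$\frac{\min\{T,\ \sqrt{SBT},\ SB\sqrt{N_0}\}}{128P}.$$
Substituting (1) and $P\le54\lambda^2$ proves the theorem. □

## 5 EXTENSIONS

We give two further consequences of the construction. The first shows that the exponential term in Theorem 2 cannot be made much smaller unless the coefficient of $D$ is almost linear in $m$.

**Corollary 7.** *Let $n\ge2C\lambda^7$ and $\beta_0,\beta_1\ge0$. Suppose that for all $D$ and $T$, some pooled dynamic guarantees $\mathbb E[\mathsf{SwapReg}_i^T]\le\beta_1D+\beta_0$ for all players in all games. Then*
$$\beta_1\ge\frac{c_0m}{2\lambda^4}\qquad\text{or}\qquad\beta_0\ge\frac{c_0m}{2\lambda^4}\big\lfloor2^{n/(2C\lambda^6)}\big\rfloor .$$

*Proof.* Take $B=\lfloor2^{n/(2C\lambda^6)}\rfloor$, so that $\Lambda\le n/(C\lambda^6)$. For large $T$, Theorem 3 gives $\beta_1B+\beta_0\ge c_0mB/\lambda^4$. □

The second shows that the delay remains multiplicative for players who ignore their regret and only want to announce an equilibrium.

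**Corollary 8.** *Let $\varepsilon<1/(3456\lambda^2)$ and $n\varepsilon^2\ge40\lambda^2\Lambda$. Suppose that a pooled dynamic outputs, in every game, an $\varepsilon$-correlated equilibrium with probability at least $1/2$. Then it needs the feedback of $\Omega(m/(\lambda^6\varepsilon^2))$ blocks.*

*Proof.* Let $N$ be the largest power of two with $\gamma>8\varepsilon$. It exists by the first assumption, and (2) follows from the second. By (1), $K=\Omega(m/(\lambda^6\varepsilon^2))$.

Let $\mu$ be computed from at most $K-1$ blocks. By Lemma 6 and Markov's inequality, with probability at least $\frac78-\frac27>\frac12$ the event $\mathcal E$ holds and $\mu(\chi_K)\le1/2$. In that case $\mu(\Gamma_u)\ge\gamma/8>\varepsilon$, so some player has a profitable swap. Hence the dynamic fails with probability greater than $1/2$ in some game in $\mathcal E$. □

The algorithm of Blum and Mansour (2007) needs $\widetilde O(m/\varepsilon^2)$ blocks while using only one round of each. In this range, the other $D$ rounds save at most logarithmic factors.

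## 6 CONCLUSION

We asked whether delay adds to or multiplies the cost of learning a general-sum game. For swap regret, the cost is additive when the delay is long enough to explore and transmit the whole game. It is multiplicative when $\log(D+2)\le n/\mathrm{polylog}(nm)$, and in that range interleaving is optimal in $D$, $n$, $m$ and $T$ up to logarithmic factors.

We have not optimized the constants or the logarithms, and our results locate the transition only up to polylogarithmic factors in $n$. In particular, they do not determine the optimal swap regret for a constant number of players and a delay that is a small power of $m$.

## References

I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, and T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. *NeurIPS*, 2022.

Y. Babichenko and S. Barman. Query complexity of correlated equilibrium. *ACM Transactions on Economics and Computation*, 2015.

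A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.

Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.

C. Daskalakis, A. Deckelbaum, and A. Kim. Near-optimal no-regret algorithms for zero-sum games. *SODA*, 2011.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, and M. Zhang. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.

Y. Fujimoto, K. Abe, and K. Ariu. Learning from delayed feedback in games via extra prediction. *NeurIPS*, 2025.

S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 2010.

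S. Hart and N. Nisan. The query complexity of correlated equilibria. *Games and Economic Behavior*, 2018.

S. Ito. A tight lower bound and efficient reduction for swap regret. *NeurIPS*, 2020.

A. X. Jiang and K. Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. *Games and Economic Behavior*, 2015.

T. Mai. Constant swap regret in general-sum games via two-scale higher-order optimism. arXiv:2609.16751, 2026.

*Minimax round complexity of delayed first-order methods for monotone variational inequalities.* arXiv:2612.09460, 2026.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

A. Soleymani and G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.

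T. Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.

M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

R. Zhuang, T. Tsuchiya, and S. Ito. Optimal learning in games under delayed feedback. *AISTATS*, 2026.

## A ADDITIONAL RELATED WORK

Interleaving goes back to Weinberger and Ordentlich (2002). Esposito et al. (2026) obtain fast external regret under arbitrary delays in zero-sum and related games. The preprint arXiv:2612.09460 shows that delay multiplies the complexity of smooth monotone variational inequalities in high dimension. Communicating through play, as in Algorithm 1, is an old idea (Hart and Mansour, 2010; Daskalakis et al., 2011).

Without delay, Tsuchiya (2026) proves an $\Omega(\log m)$ lower bound for deterministic dynamics in matrix games. Soleymani and Piliouras (2026) achieve external regret $O(\sqrt n\log m)$ in general games, so the factor $m$ in Theorem 3 is specific to swap regret.

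Adversarial swap regret lower bounds split time into stages with fresh actions (Blum and Mansour, 2007; Ito, 2020). Dagan et al. (2024) and Peng and Rubinstein (2024) arrange the stages in a tree. Our stages follow this pattern. Those bounds do not transfer directly to self-play, where the game is fixed, the opponents cooperate, and earlier profiles can be revisited.

A chain of random directions that is uncovered one batch at a time comes from parallel convex optimization (Nemirovski, 1994; Diakonikolas and Guzmán, 2019). Controlling the sum of the players' deviation gains at each profile appears in the query lower bounds of Babichenko and Barman (2015) and Hart and Nisan (2018). Those bounds concern pure profiles. Exact expected utilities can be exponentially more powerful (Jiang and Leyton-Brown, 2015), which is why we need Lemma 6.

## B OMITTED PROOFS

### B.1 Adaptive Queries to a Gaussian Vector

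We use the following standard change-of-measure argument.

**Lemma 9.** *Let $Y$ be Gaussian with covariance $\Sigma$, and let $X$ be a fixed vector in the range of $\Sigma$. A deterministic procedure makes finitely many adaptive linear queries to either $Y$ or $Y+X$. Let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of its queries for the form $e^\top\Sigma e'$, with $e_l=0$ when the residual has norm zero. Put $I=\sum_l\langle e_l,X\rangle^2$. For every $\rho>0$, the total variation distance between the two transcripts is at most $\rho+\Pr[I>\rho^2]$, where the probability refers to querying $Y$.*

*Proof.* A residual of norm zero annihilates both $Y-\mathbb EY$ and $X$. The answer to such a query is the same function of the earlier answers in both experiments.

Given the earlier answers, any other answer is equivalent to one sample from $\mathcal N(0,1)$ in the first experiment and from $\mathcal N(\langle e_l,X\rangle,1)$ in the second. Stop just before the query that would raise the running sum defining $I$ above $\rho^2$. By the chain rule, the stopped transcripts have KL divergence at most $\rho^2/2$. By Pinsker's inequality, their distance is at most $\rho$. In the first experiment, stopping occurs with probability $\Pr[I>\rho^2]$, and adding this probability proves the claim. □

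### B.2 Proof of Lemma 6

Put $p=8K^3$, $Q=KM$, $\rho=1/(16K)$ and $\tau=Qp^2/\rho^3$. Since $K\le M$ and $M\ge4$, we have $p\le M^5$ and $1\le\tau\le M^{20}$.

**Step 1: The perturbation.** A *slice* of a game $u$ is a vector $u_i(\alpha,\cdot)\in\mathbb R^{A^{n-1}}$, for a player $i$ and an action $\alpha$. Each feedback coordinate is a linear query to one slice, and $K$ blocks contain at most $Q$ such queries.

Fix a slice. For $R\subseteq[K]$, let $\chi_R=\prod_{l\in R}\chi_l^{-i}$, viewed as a vector indexed by $a_{-i}$. Expanding $w_k$ writes the slice of $\bar u$ as the sum of the vectors
$$Y_{k,R,0}=(-1)^{|R\setminus R_k|}\,U_k^i(\alpha)\,\chi_R,\qquad k\in[K+1],\quad R_k\subseteq R\subseteq R_k\cup F_k .$$
In each term $k\le1+\max R$, where $\max\emptyset=0$.

For $1\le j\le|R|$, let $H_{R,j}$ be the expectation of $\chi_R\chi_R^\top$ over the keys with the $j$ largest indices in $R$, the other keys being held fixed. Define
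$$Y_{k,R,j}=\tau^{j/2}H_{R,j}^{1/2}\,\eta_{k,R,j}.$$
The $\eta$'s are standard Gaussian vectors, independent of the keys and of one another, including across slices.

We call the vectors $Y_{k,R,j}$ with $j\ge0$ *pieces*. A slice has at most $4K^2(\log_2K+2)\le p$ pieces. Let $Z$ be the sum of the pieces with $j\ge1$.

By (5) and independence of the keys, the diagonal entries of $H_{R,j}$ are at most $M^{-49j}$. Given the keys, each entry of $Z$ is therefore a centered Gaussian with variance at most $p\tau M^{-49}\le M^{-24}$. A union bound gives
$$\Pr[\|Z\|_\infty>1/M]\le2nm^n\exp(-M^{22}/2)\le1/16,$$
which proves the first property.

**Step 2: Truncated games.** For $h\in[K+1]$, let $\nu_h(R)=|\{l\in R:l\ge h\}|$. Let $u^{[h]}$ be the sum of the pieces with $j\ge\nu_h(R)$, and let $u^{[0]}=0$ contain no pieces. The set of included pieces grows with $h$, and $u^{[K+1]}=\bar u+Z$.

A piece of $u^{[h]}$ with $j=0$ has $\max R<h$, and hence $k\le h$. A piece of $u^{[h]}$ with $j\ge1$ has a matrix $H_{R,j}$ determined by $\omega_{<h}$. This gives two facts.

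- (a) The game $u^{[h]}$ is a function of $\omega_{\le h}$ and the $\eta$'s of its own pieces.
- (b) Given all the keys, $u^{[h]}$ is Gaussian. Its covariance $\Sigma_h$ is block diagonal over the slices and is determined by $\omega_{<h}$.

Now take a piece outside $u^{[h]}$, so that $j<\nu:=\nu_h(R)$. Using $|U_k^i(\alpha)|\le1$ when $j=0$, and the tower property when $j\ge1$, we obtain
$$\mathbb E\big[Y_{k,R,j}Y_{k,R,j}^\top\mid\omega_{<h}\big]\ \preceq\ \tau^jH_{R,\nu}\ \preceq\ \tau^{-1}\cdot\tau^{\nu}H_{R,\nu}.$$
The matrix $\tau^\nu H_{R,\nu}$ is the covariance of $Y_{k,R,\nu}$, which is a Gaussian piece of $u^{[h]}$. Let $X=u^{[h']}-u^{[h]}$ for some $h'>h$. By the Cauchy–Schwarz inequality, every vector $e$ supported on one slice satisfies
$$\mathbb E\big[\langle e,X\rangle^2\mid\omega_{<h}\big]\le\frac{p^2}{\tau}\,e^\top\Sigma_he.\tag{8}$$
In particular, $X$ lies in the range of $\Sigma_h$ almost surely.

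**Step 3: One key per block.** Fix the seed of the dynamic. Let $\Pi_h(u)$ be the feedback of the first $h$ blocks in the game $u$. Let $\mathcal G_h$ consist of all the keys and the $\eta$'s of the pieces outside $u^{[h]}$. Then $\mathcal G_h$ is a function of $\mathcal G_{h-1}$. We claim that, for $0\le h<h'\le K+1$,
$$d_{\mathrm{TV}}\Big(\big(\Pi_h(u^{[h']}),\mathcal G_h\big),\ \big(\Pi_h(u^{[h]}),\mathcal G_h\big)\Big)\le2\rho h.\tag{9}$$

We use induction on $h$. For $h=0$ the transcripts are empty. For $h\ge1$, condition on $\mathcal G_h$. Then $X=u^{[h']}-u^{[h]}$ is fixed, and $u^{[h]}$ is Gaussian with covariance $\Sigma_h$. By Lemma 9, the left side of (9) is at most $\rho+\Pr[I>\rho^2]$, where the dynamic is run on $u^{[h]}$.

The queries in the first $h$ blocks are determined by $\Pi_{h-1}$. Thus $I$ is a function of $(\Pi_{h-1},\mathcal G_{h-1})$. By the induction hypothesis, evaluating this function at $\Pi_{h-1}(u^{[h-1]})$ instead changes $\Pr[I>\rho^2]$ by at most $2\rho(h-1)$.

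After this replacement, facts (a) and (b) show that the vectors $e_l$ are functions of $\omega_{<h}$ and the $\eta$'s of $u^{[h-1]}$. They are therefore independent of $X$ given $\omega_{<h}$. Each $e_l$ is supported on one slice, because $\Sigma_h$ is block diagonal. Now (8) gives $\mathbb E[I]\le Qp^2/\tau=\rho^3$, and Markov's inequality gives $\Pr[I>\rho^2]\le\rho$. The three contributions sum to $\rho+2\rho(h-1)+\rho$, which proves (9).

Finally, apply (9) with $h=K-1$ and $h'=K+1$. By (a), a distribution $\mu$ computed from $\Pi_{K-1}(u^{[K-1]})$ is independent of $\omega_K$, so (5) gives $\mathbb E[\mu(\chi_K)]\le M^{-49}$. In the game $\bar u+Z$, we conclude that
$$\mathbb E[\mu(\chi_K)]\le M^{-49}+2\rho K\le1/7 .$$
Averaging over the seed proves the second property. □
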